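\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\rd}{\mathrm d}
\newcommand{\Pout}{P_{\rm out}}
\newcommand{\aPR}{\alpha_{\rm PR}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1 --}}

\begin{document}
\title{Bayes-optimal learning of an extensive-width quadratic network:\\ a short proof, one sample at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a $d\times d$ Wishart matrix from order $d^2$ noisy quadratic measurements, which describes learning a quadratic neural network of width proportional to $d$. Maillard, Troiani, Martin, Krzakala and Zdeborov\'a predicted its limiting free entropy and Bayes-optimal error. The known proof, by Xu, Maillard, Zdeborov\'a and Krzakala, combines Gaussian universality, an interpolating model and the asymptotics of spherical integrals. We give a direct proof that uses none of the three. We reveal the spectrum of the signal and add the samples one by one, computing the effect of each with the central limit theorem. The starting point, matrix denoising, is solved by Weyl's change of variables. The argument covers every width ratio and applies to the network itself. A separate estimate extends it to noiseless labels.
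\end{abstract}

\section{Introduction}

How well can a neural network with random weights be learned from examples? When its width is proportional to the input dimension $d$, it has order $d^2$ parameters, and Cui, Krzakala and Zdeborov\'a \cite{CKZ} asked for the optimal test error given order $d^2$ samples. For quadratic activations, Maillard et al.\ \cite{MTMKZ} answered by the replica method. Their main theoretical statement (Claim~1 there) gives the free entropy and the minimum mean-squared error of a matrix estimation problem with a general output channel. Their formula for the network (Result~1 there) is derived from it.

The only proof we know is that of Xu et al.\ \cite{XMZK}, and it has three parts. The rank-one sensing matrices are replaced by Gaussian ones through a universality theorem. The adaptive interpolation of \cite{BKMMZ} is then extended to matrix priors. Finally, the resulting denoising problem is solved by Theorem~4.3 of \cite{MTMKZ}, which rests on \cite{PBM} and on the large deviations of Dyson Brownian motion \cite{GZ}. That proof also treats other priors and sensing ensembles. It excludes width ratio one, and it requires additional noise on the output of the network.

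\head{Our contributions} We prove both statements of \cite{MTMKZ}. The simplifications are the following.
\begin{itemize}
\item The data are never replaced or interpolated. We only compute the entropy of \emph{one new label}, for which a finite-dimensional central limit theorem suffices. The channel is never differentiated, so it need not be smoothed either.
\item We reveal the spectrum of the signal, at a cost of $o(d^2)$ nats. The signal is then deterministic up to rotation, and no functional inequality for the prior is needed. Overlap concentration follows from a pointwise identity, eq.~\eqref{eq:swap}.
\item The denoising free entropy is obtained from Weyl's formula and Jensen's inequality.
\end{itemize}
The whole proof of the main theorem is Section~\ref{sec:proof}. Section~\ref{sec:disc} specializes it to the network. The appendices serve only to show that the network has no exceptional sample ratio and to treat noiseless labels, two points not covered by the theorem of \cite{XMZK}.

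\head{Further related works} Reeves and Pfister \cite{RP} analyzed compressed sensing through the information carried by one new measurement, for i.i.d.\ signals under a single-crossing condition. Proving that random projections are Gaussian by means of independent copies is classical \cite{DF}. Our path in Step~4, its non-contraction property, and the convexity argument in Step~2 are adapted from Barbier and Macris \cite{BM}. The path can also be read as a characteristic of a Hamilton--Jacobi equation, in the spirit of \cite{Mou,CX}, with the sample size as time. The conclusion of Lemma~\ref{lem:shape} about $\psi$, and the idea of locating the overlap by differentiating in the sample ratio, come from \cite{BKMMZ}. The denoising formula appears in \cite{MKMZ,PBM}. Our proof of it combines the eigenvalue spreading familiar from free entropy \cite{V2} with an entropy comparison like that of Polyanskiy and Wu \cite{PW}.

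\section{Setting}

Let $w_1,\dots,w_m$ and $x_1,x_2,\dots$ be independent $\mathcal N(0,\mathrm I_d)$ vectors. With $\Delta\ge0$ and independent standard Gaussians $\zeta_{ik}$, the network produces the labels
\begin{equation}\label{eq:net}
y_i=\frac1m\sum_{k=1}^m\Big[\frac{w_k^\top x_i}{\sqrt d}+\sqrt\Delta\,\zeta_{ik}\Big]^2 .
\end{equation}
We write $\cD_k$ for the first $k$ input--label pairs and $(x,y)$ for a fresh pair. Limits are taken as $d\to\infty$ with $m/d\to\kappa>0$ and $n/d^2\to\alpha>0$. The test error, normalized as in \cite{MTMKZ}, is
\[
\MMSE_d=\frac m2\,\EE\big(y-\EE[y|x,\cD_n]\big)^2-\Delta(2+\Delta).
\]

\head{The matrix model} Put $S=\frac1m\sum_kw_kw_k^\top$ and $Z=(xx^\top-\mathrm I_d)/\sqrt d$. In the matrix model of \cite{MTMKZ}, a label is drawn from $\Pout(\cdot|\Tr[ZS])$. To treat both models at once, we let the pairs be i.i.d.\ given $S$, with a label density $p_d(y|x,S)$ that need only be asymptotically of this form. Here $\rd y$ is Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$.

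\begin{assumption}\label{ass}
The densities $p_d$ and $\Pout$, and the moment $\EE y^2$, are bounded uniformly in $d$. For orthogonal $O$, $p_d(y|Ox,OSO^\top)=p_d(y|x,S)$. For each fixed $y$, the function $\Pout(y|\cdot)$ is continuous almost everywhere, and $p_d(y|x,S)-\Pout(y|\Tr[ZS])\to0$ in probability.
\end{assumption}

This makes precise the regularity left implicit in \cite{MTMKZ}. It includes every channel of \cite{XMZK}, namely $y=\varphi(\Tr[ZS],a)$ plus Gaussian noise, with $a$ random, $\varphi(\cdot,a)$ almost everywhere continuous, and bounded moments of some order above two. We call the channel \emph{informative} unless the law $\Pout(\cdot|z)$ is the same for almost all $z$.

\head{Notations} We set $\tr=d^{-1}\Tr$ and $\|A\|^2=\tr A^2$. The letter $\xi$ denotes an independent GOE matrix, with density proportional to $e^{-d^2\|\xi\|^2/4}$, so that $\tr[\xi A]\sim\mathcal N(0,2\|A\|^2/d^2)$. Entropy is $h$ and mutual information is $\cI$. Constants $C$ do not depend on $d$. Derivatives of convex functions are right derivatives.

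\head{Classical facts} Besides elementary information theory and the Efron--Stein and Gaussian Poincar\'e inequalities, Section~\ref{sec:proof} uses the following; see \cite{AGZ,Ver}.
\begin{itemize}
\item We have $S=O\Lambda O^\top$, with $O$ Haar distributed and independent of the ordered spectrum $\Lambda$. Almost surely, the spectral measure tends to the Marchenko--Pastur law $\mu$. The norm $\|S\|_{\rm op}$ stays bounded almost surely and in every $L^p$. Hence $\tr S\to1$ and $\|S\|^2\to Q_0:=1+1/\kappa$ in both senses.
\item Given such a sequence of spectra, the spectral measure of $S+\sqrt t\,\xi$ tends in probability to $\mu_t$, the free convolution of $\mu$ with the semicircle law of variance $t$.
\item By Weyl's integration formula, an orthogonally invariant symmetric matrix $X$ with a density and ordered eigenvalues $\lambda$ satisfies, for a constant $c_d$ depending only on $d$,
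\begin{equation}\label{eq:weyl}
h(X)=c_d+h(\lambda)+\EE\sum_{i<j}\log(\lambda_j-\lambda_i).
\end{equation}
\item The energy $\Sigma(\nu)=\iint\log|a-b|\,\nu(\rd a)\nu(\rd b)$ equals $\frac12\log t-\frac14$ for the semicircle law of variance $t$.
\end{itemize}

\section{Main results}

We begin with the network. Let $\tilde\Delta=2\Delta(2+\Delta)/\kappa$. Let $\aPR=\kappa-\kappa^2/2$ for $\kappa\le1$, and $\aPR=1/2$ otherwise.

\begin{theorem}[Result~1 of \cite{MTMKZ}]\label{thm:net}
If $\Delta>0$ or $\alpha<\aPR$, the equation
\begin{equation}\label{eq:qhat}
1-2\alpha+\frac{\tilde\Delta\hat q}2=\frac{4\pi^2}{3\hat q}\int\mu_{1/\hat q}(a)^3\,\rd a
\end{equation}
has a unique solution $\hat q>0$, and $\MMSE_d\to2\alpha\kappa/\hat q-\kappa\tilde\Delta/2$. If $\Delta=0$ and $\alpha\ge\aPR$, then $\MMSE_d\to0$.
\end{theorem}

For the general statement, let $v,w$ be independent standard Gaussians. For $r>0$ and $q\in[0,Q_0]$, define
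\begin{align*}
f(r)&=\frac{Q_0r}4-\frac12\Sigma(\mu_{1/r})-\frac14\log r-\frac18, &
I(q)&=\inf_{r\ge0}\Big[f(r)-\frac{qr}4\Big],\\
J_q(y,v)&=\EE_w\Pout\big(y\,\big|\sqrt{2q}\,v+\sqrt{2(Q_0-q)}\,w\big), &
\psi(q)&=\EE_v\int J_q\log J_q\,\rd y,
\end{align*}
with $f(0)=0$. The partition function is $\cZ_n=\EE_{S'}\prod_{i\le n}p_d(y_i|x_i,S')$, where $S'$ is an independent copy of $S$.

\begin{theorem}[Main theorem; Claim~1 of \cite{MTMKZ}]\label{thm:main}
Under Assumption~\ref{ass}, for all $\kappa,\alpha>0$,
\begin{equation}\label{eq:main}
\lim_{d\to\infty}\frac1{d^2}\EE\log\cZ_n=\max_{q\in[1,Q_0]}\,[I(q)+\alpha\psi(q)].
\end{equation}
Suppose that the channel is informative. Then the maximizer $q^\star$ is unique for all but countably many $\alpha$, and whenever it is unique,
\[
\lim_{d\to\infty}\EE\big\|S-\EE[S|\cD_n]\big\|^2=Q_0-q^\star .
\]
\end{theorem}

\section{Derivation of the main results}\label{sec:proof}

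We give the learner the spectrum and a Gaussian observation of $S$ of strength $r$. If the overlap is $q$, one more sample raises the free entropy by $\psi(q)/d^2$ (Step~1), while increasing $r$ raises it at rate $q/4$ (Step~2). Without samples the free entropy is $f(r)$ (Step~3). Trading samples for $r$ then gives eq.~\eqref{eq:main} (Step~4).

\subsection*{Step 1: The entropy of one new label}

Let $\cF=\cF_d$ be any observation that is independent of the fresh pair given $S$. Let $S^1,S^2,\dots$ be independent draws from the law of $S$ given $\cF$, and let $\langle\cdot\rangle$ average over them. By Bayes' rule, $S$ itself can serve as one of these draws. The \emph{overlap} and the \emph{predictive density} are
\[
R=\tr[S^1S^2]\ge0,\qquad \bar p(y)=\langle p_d(y|x,S^1)\rangle .
\]
Thus $h(y|x,\cF)=-\EE\int\bar p\log\bar p$. Put $\Gamma(q)=\EE_v\int J_q^2\,\rd y$, and evaluate all functions of $q$ at $Q_0$ when $q>Q_0$.

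One tail estimate serves throughout. For a density $p\le C$ and $K\ge0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:tail}
\int_{|y|\ge K}p\,(1+\log^2p)\le C\int_{|y|\ge K}\sqrt p\le\frac C{\sqrt{1+K}}\Big(\int(1+y^2)\,p\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:one}
The functions $\psi$ and $\Gamma$ are continuous, and for any sequence $\cF_d$:
\begin{enumerate}
\item[(a)] if $q_d\ge0$ is $\cF_d$-measurable and $R-q_d\to0$ in probability, then $\EE_x\int\bar p\log\bar p-\psi(q_d)\to0$ in $L^1$;
\item[(b)] $\EE\int\bar p^{\,2}-\EE\,\Gamma(R)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y$ and $j\ge1$. We have $M_j(q):=\EE_vJ_q(y,v)^j=\EE\prod_{a\le j}\Pout(y|z^a)$, where $(z^a)$ is centered Gaussian with variances $2Q_0$ and covariances $2q$. Each $z^a$ almost surely avoids the discontinuities of $\Pout(y|\cdot)$, so $M_j$ is continuous.

Diagonalizing a symmetric matrix $A$ of bounded operator norm gives
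\[
\EE_xe^{i\Tr[ZA]}=\exp\big(-\|A\|^2+O(d^{-1/2})\big).
\]
Consider deterministic $A^1,\dots,A^j$ of bounded operator norm, with $\|A^a\|^2\to Q_0$ and $\tr[A^aA^b]\to q$ for $a\ne b$. Taking linear combinations shows that $(\Tr[ZA^a])_a$ tends in law to $(z^a)_a$. Hence $\EE_x\prod_a\Pout(y|\Tr[ZA^a])\to M_j(q)$. By passing to almost surely convergent subsequences and using compactness of $[0,Q_0]$, we obtain under the hypothesis of (a)
\begin{equation}\label{eq:mom}
\EE_x\prod_{a\le j}\Pout(y|\Tr[ZS^a])-M_j(q_d)\to0
\end{equation}
in probability, and in $L^1$ by boundedness. Each $(x,S^a)$ has the law of $(x,S)$, so we may replace $\Pout$ by $p_d$. Averaging over the draws gives $\EE_x\bar p(y)^j-M_j(q_d)\to0$ in $L^1$.

Now $u\log u$ is a uniform limit of polynomials on $[0,C]$. Therefore $\EE_vJ_q\log J_q$ is continuous in $q$, and $\EE_x\bar p\log\bar p-\EE_vJ_{q_d}\log J_{q_d}\to0$ in $L^1$ at each $y$. Integrate over $|y|<K$ by dominated convergence, and bound the rest by \eqref{eq:tail}. That bound applies uniformly in $q$, because $\EE_vJ_q(y,v)=\lim\EE\bar p(y)$ does not depend on $q$ and has a finite second moment by Fatou's lemma. This proves (a) and the continuity of $\psi$.

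For $j=2$, eq.~\eqref{eq:mom} always holds with $R$ in place of $q_d$. The same integration over $y$ gives (b) and the continuity of $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:shape}
The function $\psi$ is convex and nondecreasing on $[0,Q_0]$. For an informative channel, $\psi$ and $\Gamma$ are strictly increasing there.
\end{lemma}

\begin{proof}
Let $\beta$ be a Brownian motion with $\EE\beta_q^2=2q$, and draw $y\sim\Pout(\cdot|\beta_{Q_0})$. Then $\psi(q)=-h(y|(\beta_s)_{s\le q})$. Since increments are independent and can be reordered,
\[
\psi(q+\delta)-\psi(q)=\cI\big(\beta_{q+\delta}-\beta_q;\,y\,\big|\,(\beta_s)_{s\le q}\big)=\cI\big(\beta_\delta;\ y,(\beta_{\delta+s}-\beta_\delta)_{s\le q}\big).
\]
This is nonnegative and nondecreasing in $q$, which proves the first assertion. Expanding $\Pout(y|\cdot)$ in Hermite polynomials gives $\Gamma(q)=\sum_j\gamma_j(q/Q_0)^j$ with $\gamma_j\ge0$. For an informative channel some $\gamma_j$ with $j\ge1$ is positive, so $\Gamma$ is strictly increasing. In particular $J_q$ depends on $v$ when $q>0$, and strict Jensen gives $\psi(q)>\psi(0)$. By convexity, $\psi$ is strictly increasing.
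\end{proof}

\subsection*{Step 2: Revealing the spectrum}

Let $Y_r=\sqrt r\,S+\xi$ and $\cF_{k,r}=(\Lambda,\cD_k,Y_r)$. Write $\pi_\Lambda$ for the law of $S$ given $\Lambda$, and $\EE^\Lambda$ for expectation given $\Lambda$. Define
\[
f_k(r)=\frac1{d^2}\EE^\Lambda\log\int\pi_\Lambda(\rd S')\,e^{d^2\left(\frac{\sqrt r}2\tr[Y_rS']-\frac r4\|S'\|^2\right)}\prod_{i\le k}p_d(y_i|x_i,S').
\]
With $R$ the overlap for $\cF_{k,r}$, let $q_k(r)=\EE^\Lambda R=\EE^\Lambda\|\langle S^1\rangle\|^2$. Both $f_k$ and $q_k$ are functions of $\Lambda$. We have $(\tr S)^2\le q_k(r)\le\|S\|^2$. Moreover $q_k$ is nondecreasing, since $Y_r$ can be simulated from $Y_{r'}$ when $r'>r$.

\begin{lemma}\label{lem:spec}
$d^{-2}\EE\log\cZ_n-\EE f_n(0)\to0$.
\end{lemma}

\begin{proof}
The difference equals $-d^{-2}\cI(\Lambda;\cD_n)$. Round the eigenvalues down to multiples of $1/d$ to get $\tilde\Lambda$. It is described by $d$ nonnegative integers of mean $O(d)$, so its entropy is $O(d\log d)$. By independence of $O$ and $\Lambda$, the chain rule, and subadditivity of entropy,
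\[
\cI(\Lambda;\cD_n)\le\cI(\Lambda;\cD_n|O)\le Cd\log d+n\big[h(y|x,O,\tilde\Lambda)-h(y|x,S)\big].
\]
For both $\cF=(O,\tilde\Lambda)$ and $\cF=S$ the overlap tends to $Q_0$. By Lemma~\ref{lem:one}(a), both entropies tend to $-\psi(Q_0)$.
\end{proof}

\begin{lemma}\label{lem:conc}
We have $f_k'=q_k/4$. For fixed $T$ and all $k\le n$, $\int_0^T\EE|R-q_k(r)|\,\rd r\le Cd^{-1/2}$.
\end{lemma}

\begin{proof}
Parametrize the Gaussian observation as $Y=\tau S+\xi$, with $\tau$ in a bounded real interval and $r=\tau^2$. Write $R=\tr[SS']$ and set
\[
G(\tau)=\frac1{d^2}\log\int\pi_\Lambda(\rd S')\,e^{\frac{d^2}2(\tau^2R+\tau\tr[\xi S'])}\prod_{i\le k}p_d(y_i|x_i,S').
\]
Since $\|S'\|=\|S\|$, the normalized integrand is the posterior, and $g:=\EE^\Lambda G=f_k(\tau^2)+\tau^2\|S\|^2/4$. With $L=\tau R+\frac12\tr[\xi S']$, and because $R\ge0$,
\[
G'=\langle L\rangle,\qquad G''\ge d^2\big\langle(L-\langle L\rangle)^2\big\rangle .
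\]
For a posterior draw $S'$, put $\xi'=Y-\tau S'$. Substituting $\xi=\xi'+\tau(S'-S)$ gives
\begin{equation}\label{eq:swap}
2L=\tau\big(R+\|S\|^2\big)+\tr[\xi'S'].
\end{equation}
Given $\Lambda$, the pair $(S',\xi')$ has the law of $(S,\xi)$, so the last term is $\mathcal N(0,2\|S\|^2/d^2)$. Taking $\EE^\Lambda$ yields $f_k'=q_k/4$. Subtracting the mean yields $|\tau|\,\EE|R-q_k|\le2\,\EE|L-g'|+C/d$. As $\rd r=2\tau\,\rd\tau$, it remains to bound $\int\EE|L-g'|\,\rd\tau$.

First, $\int\EE(L-G')^2\,\rd\tau\le d^{-2}\,\EE\int G''\,\rd\tau\le C/d^2$.

Next, rotation invariance gives $\EE[G|S]=g$. Given $S$, the matrix $\xi$ and the $k$ samples are independent, so Efron--Stein applies. By the Gaussian Poincar\'e inequality, $\xi$ contributes at most $\tau^2\|S\|^2/(2d^2)$ to the variance. Deleting sample $i$ changes $G$ by $d^{-2}\log\bar p(y_i)$, where $\bar p$ is the predictive density given the other observations. By \eqref{eq:tail}, $\EE\log^2\bar p(y_i)=\EE\int\bar p\log^2\bar p\le C$. Hence $\EE(G-g)^2\le C/d^2$.

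Finally, $G$ and $g$ are convex, so for $0<\delta\le1$,
\[
|G'-g'|(\tau)\le g'(\tau+\delta)-g'(\tau-\delta)+\frac1\delta\sum_{j=-1}^1|G-g|(\tau+j\delta).
\]
Thus $\int\EE|G'-g'|\,\rd\tau\le C\delta+C/(d\delta)$. Take $\delta=d^{-1/2}$.
\end{proof}

The effect of one more sample is $a_k(r):=d^2[f_{k+1}(r)-f_k(r)]=\EE^\Lambda\int\bar p\log\bar p$, with $\bar p$ the predictive density for $\cF_{k,r}$. Lemma~\ref{lem:one}(a) holds for arbitrary sequences of observations. Hence $\EE|a_k(r)-\psi(q_k(r))|\to0$ uniformly over the pairs $(k,r)$ with $\EE|R-q_k(r)|\le d^{-1/4}$. For each $k\le n$, the remaining $r\in[0,T]$ have measure at most $Cd^{-1/4}$, and $\EE|a_k|\le C$ by \eqref{eq:tail}. Therefore
\begin{equation}\label{eq:incr}
\max_{k\le n}\int_0^T\EE\,|a_k(r)-\psi(q_k(r))|\,\rd r\to0 .
\end{equation}

\subsection*{Step 3: Matrix denoising from Weyl's formula}

\begin{lemma}\label{lem:den}
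For every $T$, $\EE\sup_{[0,T]}|f_0-f|\to0$. The function $f$ is convex, with $4f'\in[1,Q_0]$.
\end{lemma}

\begin{proof}
The function $f_0$ is convex, vanishes at $0$, and has $4f_0'\in[(\tr S)^2,\|S\|^2]$. So it suffices to prove $f_0(r)\to f(r)$ for each $r>0$, along almost every sequence of spectra. Condition on such a sequence, and let $t=1/r$ and $X=S+\sqrt t\,\xi$. By definition of $f_0$,
\[
d^2\big[r\|S\|^2/4-f_0(r)\big]=\cI(S;X)=h(X)-h(\sqrt t\,\xi).
\]
We show that
\begin{equation}\label{eq:ent}
d^{-2}\big(h(X)-c_d\big)\to\tfrac12\Sigma(\mu_t).
\end{equation}
The same argument with $S=0$ gives $d^{-2}(h(\sqrt t\,\xi)-c_d)\to\frac14\log t-\frac18$, and the lemma follows by subtraction.

Let $\lambda_1<\dots<\lambda_d$ be the eigenvalues of $X$. Since $\EE\|X\|^2$ is bounded, we have $h(\lambda)\le Cd$ and, for each $\epsilon>0$,
\begin{equation}\label{eq:reg}
\frac2{d^2}\EE\sum_{i<j}\log(\lambda_j-\lambda_i+\epsilon)\to\iint\log(|a-b|+\epsilon)\,\mu_t(\rd a)\mu_t(\rd b).
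\end{equation}
The right side decreases to $\Sigma(\mu_t)$ as $\epsilon\downarrow0$. With \eqref{eq:weyl}, this gives the upper bound in \eqref{eq:ent}.

For the lower bound we spread the eigenvalues. Fix $\delta\in(0,1)$ and independent $U_i$ uniform on $[0,1]$. Let $X'$ have the eigenvectors of $X$ and the eigenvalues $\lambda_i'=\lambda_i+\delta(2i+U_i)/d$. Then $h(\lambda')\ge h(\lambda'|\lambda)=d\log(\delta/d)$, and for $i<j$,
\[
\lambda_j'-\lambda_i'\ge\lambda_j-\lambda_i+\frac{\delta(j-i)}d\ge(\lambda_j-\lambda_i+\delta^2)\min\Big\{1,\frac{j-i}{\delta d}\Big\}.
\]
The logarithms of the minima sum to at least $d\int_0^{\delta d}\log\frac s{\delta d}\,\rd s=-\delta d^2$. By \eqref{eq:weyl} and \eqref{eq:reg},
\[
\liminf d^{-2}\big(h(X')-c_d\big)\ge\tfrac12\Sigma(\mu_t)-\delta .
\]
To return to $X$, let $p$ be its density and $A=X'-X$, so that $\|A\|\le3\delta$. As $p$ is a Gaussian mixture,
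\[
\frac{p(X')}{p(X)}=\EE\Big[\exp\Big(-\frac{d^2}{4t}\big(2\sqrt t\tr[\xi A]+\|A\|^2\big)\Big)\,\Big|\,X,U\Big].
\]
Nonnegativity of relative entropy, Jensen's inequality and $\EE\|\xi\|\le2$ give
\[
h(X')\le-\EE\log p(X')\le h(X)+C\delta d^2,
\]
with $C$ depending only on $t$. Letting $\delta\downarrow0$ proves \eqref{eq:ent}.
\end{proof}

\subsection*{Step 4: Trading samples for the Gaussian observation}

The function $I$ is upper semicontinuous and nonincreasing, with $I(1)=0$. Define
\[
\Phi(\alpha,r)=\max_{q\in[1,Q_0]}\Big[I(q)+\frac{rq}4+\alpha\psi(q)\Big].
\]
By Lemma~\ref{lem:spec}, the case $r=0$ of the next lemma is eq.~\eqref{eq:main}.

\begin{lemma}\label{lem:path}
For each $r\in[0,1]$, $f_n(r)\to\Phi(\alpha,r)$ in $L^1$.
\end{lemma}

\begin{proof}
Fix a nondecreasing function $b:[0,Q_0]\to[0,B]$. Starting from $r_n=r\in[0,1]$, define for $k=n-1,\dots,0$
\[
u_k=q_k(r_{k+1})\wedge Q_0,\qquad r_k=r_{k+1}+b(u_k)/d^2 .
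\]
The path stays in a fixed interval $[0,T]$. Since $f_k'=q_k/4$ is nondecreasing,
\[
\Big|d^2\big[f_{k+1}(r_{k+1})-f_k(r_k)\big]-\psi(u_k)+\tfrac14b(u_k)u_k\Big|\le e_k(r_{k+1}),
\]
where
\[
e_k(s)=|a_k(s)-\psi(q_k(s))|+B\big[q_k(s+B/d^2)-q_k(s)\wedge Q_0\big].
\]
The last bracket has integral at most $B\|S\|^2/d^2+T\big|\|S\|^2-Q_0\big|$ over $[0,T]$. With \eqref{eq:incr}, this gives $\max_k\EE\int_0^Te_k\to0$.

Each map $r\mapsto r_k$ is the identity plus a nondecreasing function, so it does not shrink distances. Consequently $\int_0^1e_k(r_{k+1})\,\rd r\le\int_0^Te_k(s)\,\rd s$. Summing over $k$ and using Lemma~\ref{lem:den},
\begin{equation}\label{eq:sum}
f_n(r)=f(r_0)+\frac1{d^2}\sum_{k<n}\Big[\psi(u_k)-\frac{b(u_k)u_k}4\Big]+o(1),\qquad r_0-r=\frac1{d^2}\sum_{k<n}b(u_k).
\end{equation}
Here $o(1)$ is meant in the norm $\EE\int_0^1|\cdot|\,\rd r$. Fix $\bar q\in[1,Q_0)$. We make two choices of $b$.

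\emph{Lower bound.} Take the constant $b=4\psi'(\bar q)$. By convexity, each summand is at least $\psi(\bar q)-b\bar q/4$. Since $f(r_0)-r_0\bar q/4\ge I(\bar q)$,
\[
f_n(r)\ge I(\bar q)+r\bar q/4+\alpha\psi(\bar q)+o(1).
\]
As $I$ is nonincreasing and $\psi$ is continuous, the maximum over a fine finite grid of $\bar q$ approximates $\Phi(\alpha,r)$, uniformly in $r\in[0,1]$.

\emph{Upper bound.} Take $b(u)=4\psi'(u\wedge\bar q)$, and let $\omega=\psi(Q_0)-\psi(\bar q)$. For \emph{every} $q\in[0,Q_0]$, the tangent inequality at $u_k\wedge\bar q$ bounds the $k$th summand by $\psi(q)-b(u_k)q/4+\omega$. Choose $q=4f'(r_0)\in[1,Q_0]$, for which $f(r_0)-r_0q/4=I(q)$. Then
\[
f_n(r)\le\Phi(\alpha,r)+\alpha\omega+o(1),
\]
and $\omega\to0$ as $\bar q\uparrow Q_0$.

We conclude that $\EE\int_0^1|f_n-\Phi(\alpha,\cdot)|\to0$. The two functions have Lipschitz constants $\|S\|^2/4$ and $Q_0/4$, so convergence holds at every $r$.
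\end{proof}

\subsection*{The second part of Theorem~\ref{thm:main}}

For any maximizer $q$ in \eqref{eq:main}, $\psi(q)$ is a subgradient of the convex function $\Phi(\cdot,0)$. That function is differentiable outside a countable set, and $\psi$ is injective. This proves the uniqueness statement.

Suppose now that $q^\star$ is unique. By upper semicontinuity, the maximizers at $(\alpha',r)$ tend to $q^\star$ as $(\alpha',r)\to(\alpha,0)$. Hence
\[
\partial_\alpha\Phi(\alpha,0)=\psi(q^\star),\qquad\partial_r\Phi(\alpha,0)=q^\star/4,
\]
the first derivative being two-sided. Let $R$ and $\bar p$ refer to $\cF=\cD_n$. The error to be computed is $\EE\|S\|^2-\EE R$, so it suffices to show that $R\to q^\star$ in probability.

\emph{With side information the overlap is $q^\star$.} For small $\delta>0$, Lemma~\ref{lem:conc} provides $r\in[\delta,2\delta]$ at which the overlap for $\cF_{n,r}$ is within $C/(\delta\sqrt d)$ of $q_n(r)$ in $L^1$. Also, $q_n(r)/4$ lies between the slopes of $f_n$ over $[0,\delta]$ and over $[2\delta,3\delta]$. By Lemma~\ref{lem:path}, both slopes tend to $q^\star/4$ as $d\to\infty$ and then $\delta\to0$. So there is a sequence $r(d)$ such that the overlap $\tilde R$ for $\tilde\cF=\cF_{n,r(d)}$ tends to $q^\star$ in probability. Let $\tilde p$ be the corresponding predictive density. Lemma~\ref{lem:one}(a) gives $h(y|x,\tilde\cF)\to-\psi(q^\star)$.

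\emph{The side information does not change predictions.} The increments of $k\mapsto\EE\log\cZ_k$ are $-h(y|x,\cD_k)$, which is nondecreasing in $k$. Comparing the $n$th increment with difference quotients on either side, and using \eqref{eq:main}, we get $h(y|x,\cD_n)\to-\psi(q^\star)$. Therefore
\[
\EE\int\tilde p\log(\tilde p/\bar p)=h(y|x,\cD_n)-h(y|x,\tilde\cF)\to0 .
\]
Pinsker's inequality and boundedness give $\EE\int|\tilde p^{\,2}-\bar p^{\,2}|\to0$. By Lemma~\ref{lem:one}(b), $\EE\,\Gamma(R)\to\Gamma(q^\star)$.

\emph{Conclusion.} For each $j\ge1$, conditional Jensen gives
\[
\EE R^j=d^{-j}\,\EE\big\|\EE[S^{\otimes j}|\cD_n]\big\|_{\rm F}^2\le\EE\tilde R^j\to(q^\star)^j .
\]
So every limit law of $R$ is supported on $[0,q^\star]$. Under such a law the strictly increasing function $\Gamma$ has mean $\Gamma(q^\star)$, so the law is the point mass at $q^\star$. This completes the proof of Theorem~\ref{thm:main}.\qed

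\section{Discussion of the main results: back to the network}\label{sec:disc}

We now deduce Theorem~\ref{thm:net}.

\head{Test error and matrix error} Let $\chi=x^\top Sx/d$. Given $x$ and the weights, the label \eqref{eq:net} has mean $\chi+\Delta$ and variance $(2\Delta^2+4\Delta\chi)/m$. With $A=S-\EE[S|\cD_n]$, it follows that
\[
\MMSE_d=\frac m2\EE\Big(\frac{x^\top Ax}d\Big)^2=\frac md\,\EE\|A\|^2+\frac m2\,\EE(\tr A)^2 .
\]
The last term is at most $\frac m2\operatorname{Var}(\tr S)=1/d$. So $\MMSE_d=\kappa\,\EE\|A\|^2+o(1)$.

\head{The noisy network satisfies Assumption~\ref{ass}} Let $\Delta>0$. The conditional characteristic function of the label is
\[
(1-2iu\Delta/m)^{-m/2}\exp\Big(\frac{iu\chi}{1-2iu\Delta/m}\Big),
\]
which depends only on $\chi$. We use the equivalent label
\[
\sqrt d\,(y-1-\Delta)=\Tr[ZS]+\big[\sqrt d\,(\tr S-1)+\sqrt d\,(y-\chi-\Delta)\big],
\]
whose second moment is bounded. In probability, $\chi\to1$ and $\sqrt d(\tr S-1)\to0$. So the conditional characteristic function of the bracket tends to $e^{-\tilde\Delta u^2/2}$. For $m\ge4$ its modulus is at most
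\[
(1+4u^2\Delta^2d/m^2)^{-m/4}\le(1+u^2\Delta^2d/m)^{-1}.
\]
By Fourier inversion, the conditional density of the bracket is bounded and converges uniformly, in probability, to that of $\mathcal N(0,\tilde\Delta)$. Thus Assumption~\ref{ass} holds with $\Pout(\cdot|z)=\mathcal N(z,\tilde\Delta)$.

\head{The maximizer for a Gaussian channel} Voiculescu's identity \cite{V1} states that $\frac{\rd}{\rd t}\Sigma(\mu_t)=\frac{2\pi^2}3\int\mu_t^3$ for $t>0$. It gives
\[
\theta(s):=s\,[Q_0-4f'(s)]=1-\frac{4\pi^2}{3s}\int\mu_{1/s}(a)^3\,\rd a .
\]
By Lemma~\ref{lem:den}, $\theta$ is continuous and nonnegative, with $\theta(0+)=0$. Appendix~\ref{app:theta} shows that it increases strictly to $2\aPR$.

For $\Pout(\cdot|z)=\mathcal N(z,\sigma)$ with $\sigma>0$, the function $\psi(q)=-\frac12\log\big(2\pi e[\sigma+2(Q_0-q)]\big)$ is strictly convex. Let $q$ attain $\Phi(\alpha,r)$, and put $s=r+4\alpha\psi'(q)$ and $q'=4f'(s)$. If $q'\ne q$, then
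\begin{align*}
I(q')+rq'/4+\alpha\psi(q')&=f(s)+\alpha[\psi(q')-q'\psi'(q)]\\
&>f(s)+\alpha[\psi(q)-q\psi'(q)]\ \ge\ I(q)+rq/4+\alpha\psi(q),
\end{align*}
a contradiction. Hence $q=4f'(s)$, that is,
\begin{equation}\label{eq:fp}
Q_0-q=\frac{\theta(s)}s,\qquad\Big(1-\frac rs\Big)\Big(\theta(s)+\frac{\sigma s}2\Big)=2\alpha .
\end{equation}
The left side of the second equation is strictly increasing in $s>r$. So the solution $s=s(\sigma,r)$ and the maximizer are unique for every $\alpha$. At $r=0$ and $\sigma=\tilde\Delta$, this equation is \eqref{eq:qhat}, and $Q_0-q^\star=2\alpha/\hat q-\tilde\Delta/2$. Theorem~\ref{thm:main} now gives Theorem~\ref{thm:net} for $\Delta>0$.

\head{Noiseless labels} For $\Delta=0$ there is no channel density, so Theorem~\ref{thm:main} does not apply directly. Appendix~\ref{app:zero} proves that the limits of small noise and large dimension commute, which completes Theorem~\ref{thm:net}.

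\section{Conclusion and limitations}

The formula of \cite{MTMKZ} follows from the entropy of one new label, the entropy of an invariant matrix, and a telescoping sum. Rotation invariance is essential in Steps~2 and~3. Our proof therefore says nothing about non-Gaussian weights, and it does not recover the results of \cite{XMZK} for non-invariant sensing matrices. We do not address the statements of \cite{MTMKZ} on message passing or gradient descent.

\appendix
\section{The function $\theta$}\label{app:theta}

\head{Strict monotonicity} We must show that $t\int\mu_t^3$ increases strictly with $t$. Let $g_t(z)=\int\mu_t(\rd\lambda)/(z-\lambda)$. By \cite{Bia}, for $t>0$ the measure $\mu_t$ has a bounded continuous density, $g_t$ extends continuously to the closed upper half-plane, and $g_t(z)=g_0(\omega)$ with $\omega=z-tg_t(z)$.

For $\operatorname{Im}z>0$, taking imaginary parts gives $t\int|\omega-\lambda|^{-2}\mu(\rd\lambda)<1$. So $w=t\int(\omega-\lambda)^{-2}\mu(\rd\lambda)$ satisfies $|w|<1$. Differentiating $g_t=g_0(\omega)$ gives
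\[
\partial_tg_t=-g_tg_t',\qquad1-2tg_t'=\frac{1+w}{1-w}.
\]
On the line $z=a+i\eta$, write $g_t=H-i\pi\rho$. Then $\partial_t\rho=-\partial_a(H\rho)$, and integration by parts yields
\[
\partial_t\Big(t\int\rho^3\,\rd a\Big)=\int\rho^3\,(1-2t\,\partial_aH)\,\rd a=\int\rho^3\,\frac{1-|w|^2}{|1-w|^2}\,\rd a .
\]
Integrate over $t\in[t_1,t_2]$ and let $\eta\downarrow0$, so that $\rho\to\mu_t$ pointwise and in $L^3$. Where $\mu_t(a)>0$, the limit of $\omega$ is not real. The argument of $(\omega-\lambda)^{-2}$ then varies with $\lambda$, so $|w|<1$ also in the limit. Fatou's lemma gives $t_2\int\mu_{t_2}^3>t_1\int\mu_{t_1}^3$.

\head{The limit} Voiculescu's formula for the free entropy dimension of one variable \cite[Section~6]{V2} states that $2\Sigma(\mu_t)/\log t\to\sum_a\mu(\{a\})^2$ as $t\downarrow0$. Here this sum is $(1-\kappa)_+^2$. Divide the identity
\[
\int_0^s\theta(u)\frac{\rd u}u=Q_0s-4f(s)=2\Sigma(\mu_{1/s})+\log s+\frac12
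\]
by $\log s$ and let $s\to\infty$. This gives $\theta(\infty)=1-(1-\kappa)_+^2=2\aPR$.

\section{The noiseless network}\label{app:zero}

For $\Delta=0$ the rescaled label is $z(x,S)=(x^\top Sx-d)/\sqrt d$. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma)$ density. Let $\cD_n^\sigma$ be the data with independent noise of this law added to each $z(x_i,S)$, and put $\varepsilon_d(\sigma)=\EE\|S-\EE[S|\cD_n^\sigma]\|^2$. For $\sigma>0$ Assumption~\ref{ass} holds, so $\varepsilon_d(\sigma)\to\theta(s)/s$ at $s=s(\sigma,0)$. Also $\varepsilon_d(0)\le\varepsilon_d(\sigma)$.

If $\alpha\ge\aPR$, eq.~\eqref{eq:fp} forces $s(\sigma,0)\to\infty$ as $\sigma\to0$, and so $\varepsilon_d(0)\to0$. Assume from now on that $\alpha<\aPR$. Then $s(\sigma,r)\to\hat q=\theta^{-1}(2\alpha)$ as $(\sigma,r)\to0$, whence $\limsup\varepsilon_d(0)\le2\alpha/\hat q$. The matching lower bound rests on the following estimate.

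\begin{lemma}\label{lem:zero}
Fix $r\in(0,1]$. There is a function $\omega$ with $\omega(0+)=0$ such that, uniformly in $\eta,\sigma\in(0,1]$,
\[
\cI(S;Y_r|\cD_n^{\eta+\sigma})-\cI(S;Y_r|\cD_n^\eta)\le d^2\,[\omega(\sigma)+o(1)].
\]
\end{lemma}

To apply it, compare $Y_r$ with a Gaussian centered at its conditional mean. This gives $\cI(S;Y_r|\cD_n^\eta)\le rd^2\varepsilon_d(\eta)/4$. On the other hand, by data processing and Lemma~\ref{lem:path} for the channel of variance $\sigma$,
\begin{align*}
d^{-2}\cI(S;Y_r|\cD_n^{\eta+\sigma})\ge d^{-2}\cI(S;Y_r|\cD_n^\sigma,\Lambda)&=\EE\big[r\|S\|^2/4-f_n(r)+f_n(0)\big]\\
&\to rQ_0/4-\Phi(\alpha,r)+\Phi(\alpha,0).
\end{align*}
The limit is at least $r(Q_0-q)/4$, where $q$ attains $\Phi(\alpha,r)$. For fixed $d$, $\varepsilon_d(\eta)\to\varepsilon_d(0)$ as $\eta\downarrow0$: couple the noises as a Brownian motion and use martingale convergence. Hence, by \eqref{eq:fp},
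\[
\liminf\varepsilon_d(0)\ge\frac{\theta(s(\sigma,r))}{s(\sigma,r)}-\frac{4\omega(\sigma)}r .
\]
Letting $\sigma\to0$ and then $r\to0$ gives $2\alpha/\hat q$, as Theorem~\ref{thm:net} asserts.

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
We show that two posterior draws are rarely close, and that this makes the predictive density regular. All constants are independent of $\eta$ and $\sigma$.

\emph{Restricting the prior.} Choose $\gamma<\min(\kappa,1)$ with $\gamma-\gamma^2/2>\alpha$, and let $\ell=\lfloor\gamma d\rfloor$. Let $\mathcal E$ be the event that $\|S\|_{\rm op}\le C$, that $|\tr S-1|\le d^{-1/2}$, and that the leading $\ell\times\ell$ block of $S$ has all eigenvalues at least $1/C$. For large $C$ we have $\mathbb P(\mathcal E)\to1$, by the standard bounds on singular values of Gaussian matrices \cite{Ver}. Revealing $1_{\mathcal E}$ changes each information by at most $\log2$. Conditionally on $\mathcal E$ or its complement, each information is at most $d^2/4$ times the conditional mean of $\|S\|^2$. At a cost $o(d^2)$, we may therefore condition the prior on $\mathcal E$, and we do so. Note that now $\EE_xz(x,S)^2\le C$ for every $S$.

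\emph{Reduction to one label.} Condition on the inputs. Let $\mathbf y$ be the labels of $\cD_n^\eta$, and $\mathbf y'=\mathbf y+\sqrt\sigma\zeta$ those of $\cD_n^{\eta+\sigma}$. Since $h(\mathbf y')\ge h(\mathbf y)$, the difference to be bounded is
\[
\cI(Y_r;\mathbf y)-\cI(Y_r;\mathbf y')\le h(\mathbf y'|Y_r)-h(\mathbf y|Y_r)=\cI(\zeta;\mathbf y'|Y_r)\le\sum_i\cI\big(\zeta_i;\mathbf y'\,\big|\,Y_r,(\zeta_j)_{j\ne i}\big).
\]
The last step uses independence of the $\zeta_i$. Averaged over the inputs, the sum equals $n\,\EE[h(\bar p*\phi_\sigma)-h(\bar p)]$, where $\bar p$ is the predictive density for $\cF=(\cD_{n-1}^\eta,Y_r)$. It is enough to show that, for large $d$,
\begin{equation}\label{eq:M}
\EE M^{1/3}\le C,\qquad M=\int\big(\bar p^{\,2}+(\bar p')^2+y^2\bar p\big)\,\rd y .
\end{equation}
Indeed, on $\{M\le M_0\}$ we have $\bar p\le\sqrt{M_0}$ and $|\bar p*\phi_\sigma-\bar p|\le\sqrt{M_0}\,\sigma^{1/4}$. By \eqref{eq:tail}, the entropy difference tends to zero with $\sigma$, uniformly on this event. In all cases it is at most $\frac12\log(2\pi e(M+1))+\log M$, because $h(\bar p)\ge-\log\int\bar p^{\,2}$. By \eqref{eq:M}, the contribution of $\{M>M_0\}$ thus vanishes uniformly as $M_0\to\infty$.

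\emph{A Fourier bound.} Let $\varrho(A)$ be the $\|\cdot\|$-distance from $A$ to the symmetric matrices of rank at most $8$. Order the eigenvalues of $A$ by decreasing modulus, and group their indices modulo $8$. Each group has $\sum\lambda_j^2\ge d\varrho(A)^2/8$. Therefore
\begin{equation}\label{eq:four}
\big|\EE_xe^{iux^\top Ax/\sqrt d}\big|=\prod_j(1+4u^2\lambda_j^2/d)^{-1/4}\le\big(1+u^2\varrho(A)^2/2\big)^{-2}.
\end{equation}
By Plancherel's identity, $\EE_xM\le C+C\langle\varrho^{-3}\rangle$ with $\varrho=\varrho(S^1-S^2)$. So \eqref{eq:M} follows if $\EE\big[\langle\varrho^{-3}1_{\varrho\le\epsilon_0}\rangle^{1/3}\big]\le1$ for some constant $\epsilon_0>0$.

\emph{Small balls under the prior.} Write $S_{ij}=v_i^\top v_j/m$, with $v_i$ standard Gaussian in $\mathbb R^m$. Before conditioning on $\mathcal E$, and given $v_1,\dots,v_{j-1}$, the vector $(S_{ij})_{i\le\min(j-1,\ell)}$ is Gaussian. Its covariance is $1/m$ times the corresponding leading block of $S$. Hence, on $\mathcal E$, these $N\sim(\gamma-\gamma^2/2)d^2$ entries have joint density at most $(C\sqrt d)^N$. A ball of radius $\epsilon\sqrt d$ in $\mathbb R^N$ has volume at most $(C\epsilon/\sqrt d)^N$. Thus $\mathbb P(\|S-A\|\le\epsilon)\le(C\epsilon)^N$ for every $A$.

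For $\epsilon\le1$, the symmetric matrices of rank at most $8$ and bounded norm have an $\epsilon$-net of size $(C/\epsilon)^{8d}$. For independent $S,S'$ from the prior, $\varrho=\varrho(S-S')$ therefore satisfies $\mathbb P(\varrho\le\epsilon)\le C^{d^2}\epsilon^{N-8d}$. For some $c>0$ and large $d$, we have $N-8d-n-2\ge cd^2$. Summing over dyadic scales gives
\begin{equation}\label{eq:ball}
\EE\big[\varrho^{-n-2}1_{\varrho\le\epsilon_0}\big]\le(C\epsilon_0^c)^{d^2}.
\end{equation}

\emph{Passing to the posterior.} Put
\[
\mathcal L(S')=e^{d^2\left(\frac{\sqrt r}2\tr[Y_rS']-\frac r4\|S'\|^2\right)}\prod_{i<n}\phi_\eta\big(y_i-z(x_i,S')\big),\qquad\cZ=\EE_{S'}\mathcal L(S').
\]
Using $S$ as one of the two draws, $\langle\varrho^{-3}1_{\varrho\le\epsilon_0}\rangle=V/\cZ$, where $V=\EE[\varrho^{-3}1_{\varrho\le\epsilon_0}\mathcal L(S')\,|\,\cF]$ and $\varrho=\varrho(S-S')$. Given $S$ and $S'$, the factors of $\mathcal L$ are independent. The exponential has mean $e^{d^2r\tr[SS']/2}\le C^{d^2}$. Each other factor has mean at most $C/\varrho$, by \eqref{eq:four} and Fourier inversion. So \eqref{eq:ball} gives $\EE V\le(C\epsilon_0^c)^{d^2}$.

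Finally, let $\nu=\prod_{i<n}[\pi(1+y_i^2)]^{-1}$, so that $\EE[1/\nu]\le C^n$. Given the inputs, $\cZ$ is the density of $(Y_r,(y_i)_{i<n})$ with respect to the product of the GOE law and Lebesgue measure. Hence $\EE[\nu/\cZ]=1$. By H\"older's inequality,
\[
\EE\big[(V/\cZ)^{1/3}\big]\le\big(\EE V\cdot\EE[\nu/\cZ]\cdot\EE[1/\nu]\big)^{1/3}\le(C\epsilon_0^c)^{d^2/3},
\]
which is at most $1$ for small $\epsilon_0$.
\end{proof}

\end{document}
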